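# The Price of Convergence in Reputation-Based Ranking on Bipartite Rating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation-based ranking algorithm is expected both to converge quickly to a unique fixed point and to resist spammers. We prove that these requirements conflict when spammers collude, and we quantify the conflict. In our model the network is fixed and ratings lie in $[0,1]$. The sincere rating vectors of different users are independent and unbiased, with bounded covariance. Squared error is weighted by each object's number of ratings and by the squared margin of its honest majority.

On networks with at most $m$ objects, the best worst-case damage factor (roughly, the expected error per spam account) after $t$ iterations of unrestricted message passing is $m^{\Theta(1/t)}$, up to constant factors. For algorithms converging at rate $\lambda\in[1/2,1)$ in the maximum norm, it is $m^{\Theta(1-\lambda)}$. For deterministic anonymous schemes with a unique fixed point, it is $\Omega(m)$, as for the plain average. The upper bounds rest on a new polynomial-time algorithm with a constant damage factor on every network, however many ratings each spam account casts.

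## 1 Introduction

Review sites, marketplaces and program committees rank objects from ratings given by users, and some of those users lie. A common defense assigns each user a reputation, and then updates reputations and object scores in turn.

Li, Yu, Huang and Cheng [14] asked such an algorithm to have a unique limit, to resist spammers, and to be simple and scalable. They gave six algorithms whose $t$-th iterate is within $\lambda^t$ of the limit in every coordinate. They tested robustness experimentally, against spammers who give random, maximal or minimal ratings. Two questions remain. How much protection against collusion can reputation give on an arbitrary network? And can an algorithm that converges in this way give it?

We answer both questions for ratings in $[0,1]$ and independent, unbiased users with bounded covariance. We measure robustness by the *damage factor*, defined in Section 3. It is the worst-case ratio of the expected weighted squared error to the number of objects plus the number of spam accounts. Objects that have lost their honest majority are charged separately. Our contributions are as follows.

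First, we give a polynomial-time algorithm with a constant damage factor (Theorem 4.1). Suppose, for example, that spammers supply at most 49% of the ratings of each object. Let $q_j$ be the quality of object $j$, $d_j$ its number of ratings, and $r_j$ its computed score. Then
$$\mathbb E\sum_j d_j(r_j-q_j)^2=O(\text{number of objects}+\text{number of spam accounts}).$$
The number of spam *ratings* does not appear. The network need not be random, regular, dense or expanding. The running time is nearly linear when the average object degree is polylogarithmic.

Second, we determine the price of speed, up to constants in the exponent (Theorems 3.1 and 4.2). With $m$ objects and messages of unrestricted size, the optimal damage factor is $m^{\Theta(1/t)}$ for $t$ iterations, and $m^{\Theta(1-\lambda)}$ for convergence rate $\lambda\ge1/2$. Thus $\Theta(\log m)$ iterations are necessary and sufficient for a constant damage factor.

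Third, we show that uniqueness has its own price (Theorem 3.2). A deterministic scheme that ignores node names and always has a unique fixed point can be forced to give all objects the same score.

Finally, for randomly placed spammers with frequency bounded below one half, we find the minimax error of every regular network up to constant factors. In the worst case over regular networks of large degree, no algorithm with a fixed rate $\lambda<1$ improves on a rescaled average, even in the leading constant (Theorem 5.1).

Section 2 reviews earlier work. Section 3 gives the model, the lower bounds and the algorithms. Section 4 analyzes the algorithms, Section 5 compares them with the average, and Section 6 concludes.

## 2 Related Work

**Reputation-based ranking:** De Kerchove and Van Dooren [3] and Li et al. [14] proved convergence of reputation iterations. Saúde et al. [21] extended the contraction argument to a general class of schemes. Rezvani et al. [20] exhibited collusion attacks on particular iterative filters. Our lower bounds apply to whole classes of algorithms, whatever their update formulas.

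**Crowdsourcing:** Karger, Oh and Shah [10] showed that message passing works well on random networks when unreliable workers do not collude. Steinhardt, Valiant and Charikar [22] tolerate even a colluding majority, using random assignments and some trusted ratings. Ma and Olshevsky [15] handle adversaries through rank-one matrix completion, under conditions on the graph. Qiao and Valiant [19] showed that larger batches from each source reduce the effect of corrupted sources. We obtain an effect of this kind on arbitrary networks.

**Robust mean estimation:** Efficient high-dimensional estimators originate in [4, 12]. The result closest to Theorem 4.1 is that of Hu and Reingold [7], who allow any pattern of missing entries; see also Ma et al. [16]. In our terms, [7] requires every object to have more raters than a constant times the *total* number of spammers. This excludes a constant fraction of spammers in a sparse network. We need only an honest majority among each object's own raters. On the other hand, [7] allows unbounded data and gives high-probability bounds, while we treat bounded ratings and expected error.

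**Techniques we borrow:** Local algorithms are known to fail in the block model because of symmetry; see Kanade, Mossel and Schramm [9]. Lemma 3.1 is in that spirit, although here the honest majority makes the truth identifiable. Theorem 3.2 adapts Angluin's symmetry argument [1]. Our algorithm uses matrix multiplicative weights [2], previously applied to robust estimation in [5, 6], and online gradient ascent [23]. Comparing two explanations on the users that both retain is a standard identifiability argument [11]. The clustering and its analysis in Lemma 4.4 come from Miller, Peng, Vladu and Xu [17].

## 3 Convergence and Robustness of Reputation-Based Ranking

A rating network has users $u_1,\dots,u_n$, a set $O$ of objects, and $N$ ratings $R_{ij}\in[0,1]$. User $u_i$ rates the objects in $O_i$, and object $o_j$ is rated by the users in $I_j$. The degrees $k_i=|O_i|$ and $d_j=|I_j|$ are positive. The network is *$(k,d)$-regular* if all $k_i=k$ and all $d_j=d$. Two objects with a common rater are one *hop* apart.

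**Instances:** An instance consists of a network, qualities $q_j\in[0,1]$, a noise distribution and an attack. The sincere rating of $o_j$ by $u_i$ is $q_j+\xi_{ij}\in[0,1]$. The vectors $(\xi_{ij})_{j\in O_i}$ are independent across users, with mean zero and covariance at most $\sigma^2I$, where $0<\sigma\le1$. We take $\sigma=1$ unless stated otherwise. Independent unbiased ratings always satisfy this condition.

The attack selects a set $S$ of spammers and replaces their ratings by arbitrary values in $[0,1]$. It may be random and may depend on all the sincere ratings, but not on the algorithm's random bits. The instance is *$\varepsilon$-random* if each user joins $S$ with probability $\varepsilon$, independently of the other users and of the noise.

Table 1: Notations.

| Symbol | Description |
|---|---|
| $r_j$ | computed score of $o_j$ |
| $s_j$ | number of spammers who rate $o_j$ |
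| $\delta_j$ | honest margin $\max\{0,\ 1/2-s_j/d_j\}$ |
| $D$ | sum of $d_j$ over the *captured* objects, those with $\delta_j=0$ |

**Robustness:** Define
$$\mathrm{Loss}(r)=\sum_j\delta_j^2d_j(r_j-q_j)^2 .$$
The *damage factor* of an algorithm at size $m$ is the least $\kappa$ such that
$$\mathbb E\,\mathrm{Loss}(r)\le\kappa\,\mathbb E\big(|O|+|S|+D\big)\tag{3.1}$$
on every instance with $|O|\le m$. The term $|O|$ accounts for sampling noise. The plain average satisfies $\mathbb E\,d_j(r_j-q_j)^2\le2+2\mathbb Es_j$, so its damage factor is $O(m)$.

**Convergence:** Initially each node knows its own ratings, its name and the size bound $m$. In one *iteration*, objects send messages to their raters, and users then send messages to their objects. Messages, computation and randomness are unrestricted. The *$t$-view* of $o_j$ is the subgraph formed by all ratings of the objects within $t$ hops of $o_j$. After $t$ iterations, the score $r_j^t$ depends on the ratings only through those in the $t$-view.

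An algorithm has *rate* $\lambda$ if its output is a limit $r$ such that $\max_j|r_j^t-r_j|\le\lambda^t$ for all $t\ge1$ and all inputs. The six algorithms of [14] have this property, with $\lambda$ their decay constant.

### 3.1 The Problems of Convergent Solutions

Fix $\varepsilon\in(0,1/2)$ and put
$$b=\frac{\varepsilon}{2(1-\varepsilon)}.$$
The *masking attack* is the following distribution over $\varepsilon$-random instances. Draw independent uniform signs $z_j$ and set $q_j=1/2+bz_j$. Sincere ratings are independent Bernoulli$(q_j)$ variables. Every spammer rates $o_j$ with $0$ if $z_j=1$, and with $1$ otherwise.

For example, with $\varepsilon=1/4$ the qualities are $2/3$ and $1/3$, yet each observed rating is a fair coin. The next lemma shows that even a whole tree of ratings reveals nothing about an object.

LEMMA 3.1. *Under the masking attack, if the $t$-view of $o_j$ is a tree, then the ratings in it are jointly independent of $z_j$.*

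*Proof.* Put $g_i=-1$ for a spammer and $g_i=2b$ otherwise. The variables $g_i$ and $z_l$ are all independent with mean zero. Let $F$ be the edge set of the view, and let $x_{il}=2R_{il}-1$. Then
$$\Pr(x\mid g,z)=\prod_{(i,l)\in F}\frac{1+x_{il}g_iz_l}{2}=2^{-|F|}\sum_{F'\subseteq F}\ \prod_{(i,l)\in F'}x_{il}g_iz_l .$$
A nonempty $F'$ is a forest, so it has a leaf other than $o_j$. The variable of that leaf occurs exactly once in the product. Hence the product has conditional mean zero given $z_j$. Only the empty set contributes, and $\Pr(x\mid z_j)=2^{-|F|}$. □

LEMMA 3.2. *Let $f=d(kd)^t$ and let $h>f$ be an integer. There is a $(k,d)$-regular network with $kh$ objects in which at most a fraction $f^2/(h-f)$ of the $t$-views contain a cycle.*

*Proof.* Take the complete network with $d$ users and $k$ objects. Replace each node by $h$ copies, and each edge by an independent uniform perfect matching between the copies.

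A $t$-view has at most $d\sum_{l=0}^t(d(k-1))^l\le f$ edges. Expose them in breadth-first order. The far endpoint of each new edge is uniform among at least $h-f$ nodes, of which at most $f$ have been visited. A cycle therefore appears with probability at most $f^2/(h-f)$. Some choice of matchings does at least as well as this average. □

THEOREM 3.1. *There is an absolute constant $c>0$ such that the following hold for all $m$.*

*(a) Every algorithm using $t\ge1$ iterations has damage factor at least $c\,m^{1/(7t)}$.*

*(b) Every algorithm with rate $\lambda\in(0,1)$ has damage factor at least $c\,m^{(1-\lambda)/42}$.*

*Proof.* Let $d=\max\{1,\lfloor(m/3)^{1/(4t+3)}\rfloor\}$. There is a $(d,d)$-regular network with at most $m$ objects in which at least half of the $t$-views are trees. For $d=1$, take a single edge. Otherwise use Lemma 3.2 with $h=3f^2$, which gives $3d^{4t+3}$ objects.

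Apply the masking attack with $\varepsilon=1/16$, so that $b=1/30$. If $o_j$ has a tree view, then $r_j^t$ is independent of $z_j$ by Lemma 3.1. Thus $|r_j^t-q_j|\ge b$ with probability at least $1/2$. By Markov's inequality, $\delta_j\ge1/4$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and so
$$\mathbb E\,\mathrm{Loss}(r^t)\ge |O|\,d\,b^2/128 .$$
This bound holds for at least one fixed choice of the signs.

By Chebyshev's inequality, $\mathbb ED\le|O|\varepsilon/(1/2-\varepsilon)^2\le|O|$. Also $|S|\le n=|O|$. The expectation on the right of (3.1) is therefore at most $3|O|$, and $\kappa=\Omega(d)$. Since $4t+3\le7t$, this proves (a).

For (b), take $t=\lceil5/(1-\lambda)\rceil\le6/(1-\lambda)$. Then $\lambda^t\le e^{-5}<b/2$. The same argument applies to the limit, with $b/2$ in place of $b$. □

We next drop every assumption about speed. An *anonymous scheme* gives each node a state from an arbitrary set. It has one deterministic update rule for users and one for objects. A rule may read the node's own state, the multiset of pairs (rating, neighbor's state), and the multisets of all user states and all object states. The score of an object is a common function of its state at a fixed point. The algorithms of [14] are anonymous.

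THEOREM 3.2. *Suppose an anonymous scheme has exactly one fixed point on every complete network with ratings in $\{0,1\}$. Fix $\varepsilon\in(0,1/2)$ and $b'\in(0,b)$. For even $m$, there is an $\varepsilon$-random instance on the complete $m\times m$ network with these properties:*

- *half of the qualities are $1/2+b'$ and half are $1/2-b'$;*
- *all objects receive the same score, with probability tending to $1$ as $m\to\infty$.*

*In particular, the damage factor is $\Omega(m)$. In this instance, each user's sincere ratings are dependent in pairs.*

*Proof.* Consider first the matrix $R_{ij}=(i+j)\bmod2$. It is preserved by shifting both indices cyclically. Its unique fixed point is therefore constant on users and constant on objects.

Call a binary matrix *balanced* if every row and column has $m/2$ ones. For a constant assignment of states, the update rules receive the same inputs on every balanced matrix. So this assignment is a fixed point of every balanced matrix, and by assumption it is the only one.

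It remains to make the observed matrix balanced. Group the objects in pairs with qualities $1/2+b'$ and $1/2-b'$. Independently for each pair, a sincere user rates the first object by a Bernoulli$(1/2+b')$ variable and the second by its complement. The covariance is at most $I/2$.

On each object, the number of honest ones and the number of honest zeros are binomial with $m$ trials and success probability at most $(1-\varepsilon)(1/2+b')<1/2$. By Hoeffding's inequality and a union bound, all these counts are at most $m/2$ with probability tending to $1$. The spammers then fill the first column of each pair to exactly $m/2$ ones, and give complementary ratings in the second. The result is balanced.

Finally, the common margin $\delta_j$ tends to $1/2-\varepsilon$ in probability, so the expected loss is $\Omega(m^2)$. Chebyshev's inequality gives $\mathbb E(|O|+|S|+D)=O(m)$. □

### 3.2 Our Solutions

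We replace the scalar reputation of a user by a vector $c_i$ of length at most $1$. The Gram matrix of these vectors belongs to
$$\mathcal X=\{X\succeq0:\ X_{ii}\le1\text{ for all }i\}.$$
It represents a guess about which users act together. The correct guess is $aa^\top$, where $a$ is the indicator vector of $S$. Each object returns a score together with a matrix. Whenever the score is poor for reasons other than noise, that matrix distinguishes $X$ from $aa^\top$.

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ for the entrywise product. Fix an accuracy $\eta\in(0,1/2]$.

**The object step:** Consider an object with ratings $R\in[0,1]^d$, and let $X$ be the Gram matrix of its raters. An *explanation* is a pair $(\rho,u)$ with $\rho\in[0,1]$, $u\in[0,1]^d$ and $\mathbf 1^\top u\le d/2$. It proposes the score $\rho$ and discards a fraction $u_i$ of rating $i$. Its residual is $y=(\mathbf 1-u)\circ(R-\rho\mathbf 1)$. For $Q$ in $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le1\}$, define
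$$\Phi_Q(\rho,u)=\frac{y^\top Xy+(\mathbf 1^\top y)^2}{d}+u^\top Qu .$$

Start from $Q_1=0$. For $\nu=1,\dots,T'$, where $T'=\lceil\eta^{-2}\rceil$, choose an explanation $(\rho_\nu,u_\nu)$ that minimizes $\Phi_{Q_\nu}$ to within $\eta d$. Then set
$$Q_{\nu+1}=\Pi\Big(Q_\nu+\frac\eta d\,(u_\nu u_\nu^\top-X)\Big),\tag{3.2}$$
where $\Pi$ is the projection onto $\mathcal Q$ in the Frobenius norm. The step returns
$$r=\frac1{T'}\sum_\nu\rho_\nu,\qquad M=\frac1{T'}\sum_\nu\Big(\frac{y_\nu y_\nu^\top}{d}+Q_\nu\Big).\tag{3.3}$$
Note that $M\succeq0$ and $\operatorname{tr}M\le2$.

**The VEC algorithm:** Let $K=\operatorname{diag}(k_i)$ and
$$\omega=\frac{15}{\eta},\qquad\gamma=\frac{\eta}{\omega^2},\qquad L=\Big\lceil\frac{2\omega^2}{\eta^2}\Big\rceil,\qquad T=\Big\lceil\frac{1+\ln N}{\gamma\eta}\Big\rceil .$$
Let $p$ be a Taylor polynomial of $e^{x/2}$ with $|p(x)^2-e^x|\le\eta/\omega$ for $|x|\le\gamma\omega T$. Degree $O(\eta^{-2}\log 2N)$ suffices. Start from the $n\times n$ matrix $A_1=0$. Each phase $\tau=1,\dots,T$ has three steps.

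1. Draw a fresh $n\times L$ matrix $\Omega$ of independent $\mathcal N(0,1/L)$ entries. Let $\psi_i$ be row $i$ of $K^{-1/2}p(A_\tau)\Omega$, and put $c_i=\psi_i/\max\{1,\|\psi_i\|\}$. Let $X_\tau$ be the Gram matrix of the $c_i$. Let $B_\tau$ be the diagonal indicator matrix of the users with $\|\psi_i\|>1$.

2. Each object $o_j$ runs the object step with $X_\tau$ restricted to $I_j$, obtaining $r_{j,\tau}$ and $M_{j,\tau}$. Pad these matrices with zeros and put $M_\tau=\sum_jM_{j,\tau}$.

3. Update
$$H_\tau=M_\tau-8\sigma^2I-\tfrac5\eta KB_\tau,\qquad A_{\tau+1}=A_\tau+\gamma K^{-1/2}H_\tau K^{-1/2}.\tag{3.4}$$

The output is $r_j=\frac1T\sum_\tau r_{j,\tau}\in[0,1]$. The algorithm needs neither the number of spammers nor the margins.

**The VEC-$t$ algorithm:** This version uses only $t$ iterations. If $t\le2$ or $m=1$, each object is its own cluster. Otherwise let $h=\lfloor t/3\rfloor$ and $\beta=2(\ln m)/h$. Each object $o_l$ draws an independent exponential variable $\theta_l$ of rate $\beta$. Object $o_j$ chooses as its leader the object $o_l$ within $h$ hops that maximizes $\theta_l-\operatorname{dist}(l,j)$. Objects with the same leader form a cluster.

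Each leader collects the $N'$ ratings of its cluster, runs VEC on them with $\eta=1/(2N')$, and sends back the scores. Choosing, collecting and replying take $h$ iterations each.

Table 2: Damage factors at size $m$, up to constant factors.

| Class of algorithms | Lower bound | Upper bound |
|---|---|---|
| Anonymous, unique fixed point | $m$ | $m$ |
| Rate $\lambda\in[1/2,1)$ | $m^{(1-\lambda)/42}$ | $m^{20(1-\lambda)}$ |
| $t$ iterations | $m^{1/(7t)}$ | $m^{10/t}$ |
| $\lceil\log 2m\rceil$ iterations | $1$ | $1$ |

## 4 Analysis of the proposed algorithms

**Robustness of the VEC algorithm:** We treat the object step, the reputation update and the noise in three lemmas, and then combine them.

LEMMA 4.1. *Let $(r,M)$ be the output of the object step. Take any $q\in[0,1]$ and any $a\in\{0,1\}^d$ with $\delta=1/2-\mathbf 1^\top a/d\ge0$. Put $e=(\mathbf 1-a)\circ(R-q\mathbf 1)$. Then*
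$$\frac{\delta^2d\,(r-q)^2}{4}\le\langle M,aa^\top-X\rangle+\frac{2e^\top Xe+2(\mathbf 1^\top e)^2}{d}+3\eta d .$$

*Proof.* Every explanation satisfies $\sum_i(1-a_i)(1-u_i)\ge\delta d$ and
$$(q-\rho)\sum_i(1-a_i)(1-u_i)=(\mathbf 1-a)^\top y-(\mathbf 1-u)^\top e .$$
By the Cauchy–Schwarz inequality,
$$\frac{\delta^2d(\rho-q)^2}{4}\le\frac{(\mathbf 1^\top y)^2+(a^\top y)^2+(\mathbf 1^\top e)^2+(u^\top e)^2}{d}.\tag{4.1}$$

Let $Q^*=ee^\top/d\in\mathcal Q$ and $C_\nu=u_\nu u_\nu^\top-X$. Both terms of $C_\nu$ are positive semidefinite with Frobenius norm at most $d$, so $\|C_\nu\|_F^2\le2d^2$. Projection does not increase distances, and (3.2) gives
$$\|Q_{\nu+1}-Q^*\|_F^2\le\|Q_\nu-Q^*\|_F^2-\frac{2\eta}{d}\langle C_\nu,Q^*-Q_\nu\rangle+2\eta^2 .$$
Summing over $\nu$ shows that the average of $\langle C_\nu,Q^*-Q_\nu\rangle$ is at most $2\eta d$. That is,
$$\operatorname*{avg}_\nu\frac{(u_\nu^\top e)^2}{d}\le\frac{e^\top Xe}{d}+\operatorname*{avg}_\nu\big(u_\nu^\top Q_\nu u_\nu-\langle Q_\nu,X\rangle\big)+2\eta d .\tag{4.2}$$

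The pair $(q,a)$ is itself an explanation, with residual $e$. By the choice of $(\rho_\nu,u_\nu)$,
$$\frac{(\mathbf 1^\top y_\nu)^2}{d}+u_\nu^\top Q_\nu u_\nu\le a^\top Q_\nu a+\frac{e^\top Xe+(\mathbf 1^\top e)^2-y_\nu^\top Xy_\nu}{d}+\eta d .\tag{4.3}$$

Average (4.1) over $\nu$, and apply (4.2) and then (4.3). By (3.3), the remaining terms that involve $y_\nu$ or $Q_\nu$ add up to $\langle M,aa^\top-X\rangle$. Convexity of the square completes the proof. □

LEMMA 4.2. *Fix the ratings and any $a\in\{0,1\}^n$. With expectation over the random bits of VEC,*
$$\mathbb E\operatorname*{avg}_\tau\ \langle M_\tau-8\sigma^2I,\ aa^\top-X_\tau\rangle\le7\eta N .$$

*Proof.* Each $M_{j,\tau}$ is supported on $I_j$ and has norm at most $2$. Hence $0\preceq M_\tau\preceq2K$, and $G_\tau=K^{-1/2}H_\tau K^{-1/2}$ has norm at most $10+5/\eta\le\omega$.

First, we prove a bound for the exact exponentials $Z_\tau=\exp A_\tau$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^x\le1+x+x^2$ for $|x|\le1$, it gives
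$$\operatorname{tr}Z_{\tau+1}\le\operatorname{tr}Z_\tau+\gamma\langle G_\tau,Z_\tau\rangle+\gamma^2\omega^2\operatorname{tr}Z_\tau .$$
The vector $v=K^{1/2}a$ has $\|v\|^2\le N$. Using $\ln x\le\ln N+x/N$,
$$\gamma\sum_\tau v^\top G_\tau v=v^\top A_{T+1}v\le\|v\|^2\ln\operatorname{tr}Z_{T+1}\le N\ln N+\operatorname{tr}Z_{T+1}.$$
Since $\operatorname{tr}Z_1=n\le N$, the choices of $\gamma$ and $T$ yield
$$\operatorname*{avg}_\tau\langle G_\tau,vv^\top-Z_\tau\rangle\le\eta N+\eta\operatorname*{avg}_\tau\operatorname{tr}Z_\tau .$$

Put $P_\tau=p(A_\tau)^2$ and $W_\tau=K^{-1/2}P_\tau K^{-1/2}$. We have $\|P_\tau-Z_\tau\|\le\eta/\omega$. Thus $|\langle G_\tau,P_\tau-Z_\tau\rangle|\le\eta N$ and $\operatorname{tr}Z_\tau\le\operatorname{tr}P_\tau+N$. It follows that
$$\operatorname*{avg}_\tau\langle H_\tau,aa^\top-W_\tau\rangle\le3\eta N+\eta\operatorname*{avg}_\tau\operatorname{tr}P_\tau .\tag{4.4}$$

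Second, we account for the random vectors. Fix a phase, condition on the earlier phases, and omit the index $\tau$. The Gram matrix $\widetilde W$ of the $\psi_i$ has mean $W$, and
$$\operatorname{Var}\widetilde W_{il}=\frac{W_{ii}W_{ll}+W_{il}^2}{L}\le\frac{2W_{ii}W_{ll}}{L}.$$
Although $H$ depends on $\Omega$, it always satisfies
$$|\langle H,\widetilde W-W\rangle|\le2\sum_j\big\|(\widetilde W-W)_{I_j\times I_j}\big\|_F+\Big(8+\frac5\eta\Big)\sum_ik_i|\widetilde W_{ii}-W_{ii}| .$$
The expectation of the right side is at most $\omega\sqrt{2/L}\sum_ik_iW_{ii}\le\eta\operatorname{tr}P$.

Let $V=\sum_ik_i\max\{0,\|\psi_i\|^2-1\}$. Then $\operatorname{tr}P=\mathbb E\sum_ik_i\|\psi_i\|^2\le N+\mathbb EV$. So (4.4) implies
$$\mathbb E\operatorname*{avg}_\tau\langle H_\tau,aa^\top-\widetilde W_\tau\rangle\le5\eta N+2\eta\,\mathbb E\operatorname*{avg}_\tau V_\tau .\tag{4.5}$$

Third, we account for shortening $\psi_i$ to $c_i$. We have $\sum_ik_i\|\psi_i-c_i\|^2\le V$ and $\langle M,X\rangle\le2N$. Apply $\|x+x'\|^2\le(1+\eta)\|x\|^2+(1+1/\eta)\|x'\|^2$ in the seminorm defined by $M\preceq2K$. This gives
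$$\langle M,\widetilde W-X\rangle\le2\eta N+4V/\eta .$$
Also $\operatorname{tr}\widetilde W\ge\operatorname{tr}X$ and $\langle KB,aa^\top-\widetilde W\rangle\le-V$. By (3.4),
$$\langle M-8\sigma^2I,aa^\top-X\rangle\le\langle H,aa^\top-\widetilde W\rangle+2\eta N-V/\eta .$$
Combine this with (4.5). The terms in $V$ have a nonpositive sum because $2\eta\le1/\eta$. □

Let $\xi_j\in\mathbb R^n$ be the sincere noise on $o_j$, padded with zeros. Define
$$\Xi=\sum_j\frac{\xi_j\xi_j^\top}{d_j},\qquad\Gamma=\max_{X\in\mathcal X}\big(\langle\Xi,X\rangle-4\sigma^2\operatorname{tr}X\big).$$
The next bound does not depend on the shape of the network.

LEMMA 4.3. $\mathbb E\,\Gamma\le16\sigma^2|O|$.

*Proof.* We begin with Nesterov's rounding [18]. Let $X\in\mathcal X$ be the Gram matrix of vectors $x_i$. Put $w_i=\|x_i\|\operatorname{sign}(g^\top x_i)$ for a standard Gaussian vector $g$. Then $\|w\|^2=\operatorname{tr}X$ almost surely, and for nonzero $x_i,x_l$,
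$$\mathbb E\,w_iw_l=\frac2\pi\|x_i\|\|x_l\|\arcsin\frac{x_i^\top x_l}{\|x_i\|\|x_l\|}.$$
The power series of $\arcsin x-x$ has nonnegative coefficients, and entrywise powers of a Gram matrix are positive semidefinite. So $\mathbb E\,ww^\top\succeq X/2$, and
$$\Gamma/2\le\max_{w\in[-1,1]^n}\big(w^\top\Xi w-2\sigma^2\|w\|^2\big).$$

Let $\zeta_i\in\mathbb R^{O}$ have entries $\xi_{ij}/\sqrt{d_j}$ on $O_i$ and zeros elsewhere. Then $w^\top\Xi w=\sup_v\big(2\sum_iw_i\zeta_i^\top v-\|v\|^2\big)$. Hence
$$\Gamma/2\le\sup_v\Big(\sum_i\varphi(\zeta_i^\top v)-\|v\|^2\Big),\qquad\varphi(x)=\max_{|w|\le1}(2wx-2\sigma^2w^2).$$
The function $\varphi$ is $2$-Lipschitz and at most $x^2/(2\sigma^2)$. The covariance assumption gives
$$\sum_i\mathbb E\,\varphi(\zeta_i^\top v)\le\frac12\sum_i\sum_{j\in O_i}\frac{v_j^2}{d_j}=\frac{\|v\|^2}{2}.$$

Subtract these means, and symmetrize using independent copies of the $\zeta_i$ and independent uniform signs $\alpha_i$. We obtain
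$$\begin{aligned}\mathbb E\,\Gamma/2&\le2\,\mathbb E\sup_v\Big(\sum_i\alpha_i\varphi(\zeta_i^\top v)-\tfrac14\|v\|^2\Big)\\&\le2\,\mathbb E\sup_v\Big(2\sum_i\alpha_i\zeta_i^\top v-\tfrac14\|v\|^2\Big)=8\,\mathbb E\Big\|\sum_i\alpha_i\zeta_i\Big\|^2\le8\sigma^2|O| .\end{aligned}$$

The second inequality is the contraction argument [13], applied to one sign at a time. For any function $\Lambda$ and numbers $x_v$,
$$\sup_v\big(\Lambda(v)+\varphi(x_v)\big)+\sup_v\big(\Lambda(v)-\varphi(x_v)\big)\le\sup_{v,v'}\big(\Lambda(v)+\Lambda(v')+2|x_v-x_{v'}|\big).$$
By symmetry, the right side equals $\sup_v(\Lambda(v)+2x_v)+\sup_v(\Lambda(v)-2x_v)$. □

THEOREM 4.1. *On every instance with noise parameter $\sigma$, and for every $\eta\in(0,1/2]$, the output of VEC satisfies*
$$\mathbb E\,\mathrm{Loss}(r)\le400\sigma^2|O|+96\sigma^2\,\mathbb E|S|+8\,\mathbb ED+40\eta N .$$

*Proof.* Let $a$ be the indicator of $S$, and let $J=\operatorname{diag}(\mathbf 1-a)$. Fix a phase and omit its index. Apply Lemma 4.1 to each uncaptured object, where $e$ is $e_j=J\xi_j$. For a captured object, use $\langle M_j,aa^\top-X\rangle\ge-2d_j$. Summing gives
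$$\tfrac14\mathrm{Loss}\le\langle M,aa^\top-X\rangle+2\langle\Xi,JXJ\rangle+2(\mathbf 1-a)^\top\Xi(\mathbf 1-a)+2D+3\eta N .$$

Both $JXJ$ and $aa^\top$ belong to $\mathcal X$. Therefore
$$\langle\Xi,JXJ\rangle\le\Gamma+4\sigma^2\operatorname{tr}X,\qquad(\mathbf 1-a)^\top\Xi(\mathbf 1-a)\le2\,\mathbf 1^\top\Xi\mathbf 1+2\Gamma+8\sigma^2|S| .$$
Substituting, we get
$$\tfrac14\mathrm{Loss}\le\langle M-8\sigma^2I,aa^\top-X\rangle+24\sigma^2|S|+6\Gamma+4\,\mathbf 1^\top\Xi\mathbf 1+2D+3\eta N .$$

This holds for every outcome, however the attack depends on the noise. Independence of the users gives $\mathbb E\,\mathbf 1^\top\Xi\mathbf 1\le\sigma^2|O|$. Average over the phases, use convexity of the loss, and apply Lemmas 4.2 and 4.3. □

**Complexity of the VEC algorithm:** We count real arithmetic operations and Gaussian samples, and charge polynomial cost for an eigendecomposition. In this model VEC takes time $N\log^3(2N)\cdot\mathrm{poly}(1/\eta)$.

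Consider the object step first. The function $\Phi_Q$ is $4d$-Lipschitz in $\rho$, so a grid of mesh $\eta/8$ loses at most $\eta d/2$. For fixed $\rho$, it is a convex quadratic in $u$ with Hessian norm at most $6$, on a set of squared diameter at most $d$. The Frank–Wolfe method therefore has error at most $12d/(l+2)$ after $l$ steps [8]. Each of its linear subproblems is solved by selecting the most negative gradient entries, in time $O(d)$.

The projection in (3.2) replaces each eigenvalue $x$ by $\max\{0,x-x_0\}$ for some $x_0\ge0$, so it does not enlarge the column space. All matrices of the step thus act on the span of the $L$ reputation coordinates and the vectors $u_\nu,y_\nu$. With matrices stored in factored form, the step costs $d\cdot\mathrm{poly}(1/\eta)$.

A product of $A_\tau$ with a vector then costs $NT\cdot\mathrm{poly}(1/\eta)$, and there are $TL\deg p$ such products. This proves the stated bound. Taking $\eta=|O|/(2N)$ gives a constant damage factor in polynomial time. The time is nearly linear when $N/|O|$ is polylogarithmic.

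**Robustness of the VEC-$t$ algorithm:** A spammer counts as a separate account in every cluster in which it rates an object. We bound the number of such clusters.

LEMMA 4.4. *In VEC-$t$, the objects of any fixed user lie in at most $2m^{10/t}$ clusters in expectation.*

*Proof.* The number never exceeds $m$, which settles the cases $t\le2$ and $m=1$. Otherwise, with probability at least $1-1/m$, all $\theta_l$ are less than $h$. On this event, restricting leaders to distance $h$ has no effect. The complementary event contributes at most $1$ to the expectation. So it suffices to count clusters without the restriction.

Fix $u_i$. For each object $o_l$ in its connected component, put $f_l=\theta_l-\min_{j\in O_i}\operatorname{dist}(l,j)$. Any two objects of $O_i$ are one hop apart. Hence a leader $o_l$ chosen by one of them satisfies $f_l\ge\max_{l'\ne l}f_{l'}-1$.

For every real $x$ we have $\Pr(\theta_l\ge x-1)\le e^\beta\Pr(\theta_l\ge x)$. Conditioning on the other variables, $o_l$ is such a leader with probability at most $e^\beta$ times the probability that $f_l$ is the maximum. The latter probabilities sum to $1$. Finally, $h\ge t/5$ gives $e^\beta=m^{2/h}\le m^{10/t}$. □

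THEOREM 4.2. *There is an absolute constant $C$ such that the following hold for all $m$.*

*(a) For every $t\ge1$, VEC-$t$ uses at most $t$ iterations and polynomial computation, and has damage factor at most $C\,m^{10/t}$.*

*(b) For every $\lambda\in[1/2,1)$, some algorithm with rate $\lambda$ has damage factor at most $C\,m^{20(1-\lambda)}$.*

*Proof.* Condition on the clusters, which are independent of the noise and the attack. A cluster together with all its raters is an instance with unchanged $d_j$ and $\delta_j$. Sum Theorem 4.1 over the clusters and apply Lemma 4.4. This gives
$$\mathbb E\,\mathrm{Loss}(r)\le420|O|+192\,m^{10/t}\,\mathbb E|S|+8\,\mathbb ED,$$
which proves (a).

For (b), let $t=\lfloor\ln2/\ln(1/\lambda)\rfloor+1$. Run VEC-$t$, reporting the score $1/2$ before iteration $t$ and the final score from then on. For $t'<t$, the distance to the limit is at most $1/2\le\lambda^{t'}$, so the algorithm has rate $\lambda$. On $[1/2,1]$, convexity gives $\ln(1/\lambda)\le2(1-\lambda)\ln2$. Thus $1/t\le2(1-\lambda)$, and (a) applies. □

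## 5 Comparison with the Average

We now compare algorithms by the ordinary mean squared error, $\mathrm{MSE}=\mathbb E\sum_j(r_j-q_j)^2/|O|$, which includes the captured objects. Recall that $b=\varepsilon/(2(1-\varepsilon))$.

THEOREM 5.1. *Let $0<\varepsilon\le\varepsilon_0<1/2$, and consider $\varepsilon$-random instances on $(k,d)$-regular networks.*

*(a) Let $\bar R_j$ be the average rating of $o_j$. The rescaled average $r_j=(\bar R_j-\varepsilon/2)/(1-\varepsilon)$ always has $\mathrm{MSE}\le(b+2/\sqrt d)^2$.*

*(b) If an algorithm has a fixed rate $\lambda<1$ on all these networks, then the supremum of its MSE over these networks and instances is at least $b^2$.*

*(c) On every such network, the minimax MSE over all algorithms is*
$$\Theta\Big(\frac1d+\min\Big\{\varepsilon^2,\frac\varepsilon k\Big\}\Big),$$
*with constants depending only on $\varepsilon_0$. It is attained in polynomial time.*

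*Proof.* (a) Replace every spam rating by $1/2$. The resulting average has mean $(1-\varepsilon)q_j+\varepsilon/2$ and standard deviation at most $1/(2\sqrt d)$. It differs from $\bar R_j$ by at most $s_j/(2d)$, whose root mean square is at most $\varepsilon/2+1/(4\sqrt d)$. Add the two errors and divide by $1-\varepsilon$.

(b) Use the masking attack. At an object with a tree $t$-view, Lemma 3.1 gives $\mathbb E(r_j^t-q_j)^2\ge b^2$. The limit then has root mean square error at least $b-\lambda^t$. By Lemma 3.2, the fraction of such objects can be arbitrarily close to $1$. Fix the worst choice of signs, and let $t\to\infty$.

(c) For the upper bound, put $\delta=(1/2-\varepsilon_0)/2$. Chebyshev's inequality gives $\Pr(\delta_j<\delta)\le1/(4\delta^2d)$. These objects contribute $O(1/d)$ to the MSE of VEC, and $\mathbb ED/N=O(1/d)$. The other objects contribute at most $\mathbb E\,\mathrm{Loss}/(\delta^2N)$. Since $\mathbb E|S|/N=\varepsilon/k$, Theorem 4.1 with $\eta=1/(2d)$ gives $\mathrm{MSE}=O(1/d+\varepsilon/k)$. Use VEC if $\varepsilon k\ge1$, and part (a) otherwise.

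For the lower bound, first draw the $q_j$ independently and uniformly from $[0,1]$, and let all users give independent Bernoulli$(q_j)$ ratings. The Bayes risk is $1/(6(d+2))$.

Next put $\mu=\varepsilon/(1-\varepsilon)$ and $g=\frac12\min\{1,(\mu k)^{-1/2}\}$. Let $P_0$, $P_+$ and $P_-$ be the laws of $k$ independent Bernoulli variables with parameters $1/2$, $1/2+g$ and $1/2-g$. Consider two instances, in which sincere users follow $(1-\mu)P_0+\mu P_\pm$ and spammers follow $P_\mp$. The sincere covariance is at most $(1/4+\mu g^2k)I\preceq I$, so both are admissible.

In both instances, the observed rating vectors are independent with law $(1-2\varepsilon)P_0+\varepsilon P_++\varepsilon P_-$. The qualities are $1/2\pm\mu g$. On one of the two, every algorithm therefore has
$$\mathrm{MSE}\ge\mu^2g^2\ge\tfrac14\min\{\varepsilon^2,\varepsilon/k\}.$$
The two lower bounds together prove (c). □

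For example, let $\varepsilon=1/4$ and let both degrees grow. The worst-case root mean square error of the rescaled average tends to $1/6$, and no algorithm with a fixed rate does better. The error of VEC tends to zero.

## 6 Conclusion

For bounded ratings from independent, unbiased users with bounded covariance, reputation can limit the damage of a colluding account to a constant on every network, as long as each object keeps a clear honest majority. In the worst case, this protection requires logarithmically many iterations. It is incompatible with a convergence rate independent of the network size, and with a unique fixed point in a deterministic anonymous scheme. These lower bounds concern coordinated attacks, so they do not contradict the experiments of [14].

Three questions remain open. The constant in the exponent of $m^{\Theta(1/t)}$ is not determined. VEC-$t$ uses large messages, and we do not know whether short ones achieve the same trade-off. Finally, the running time of VEC is a large polynomial in $1/\eta$, and a practical algorithm with the same guarantee would be valuable.
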